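# Combinatorial Types and Precision in Random Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the numerical data of a random linear programming problem is recorded in the combinatorial type of its feasible region. We treat two of Todd's models: the standard form model with the vector of ones as its given feasible point, and the model on the simplex. There are $m$ equations, the dimension $d$ of the region tends to infinity, and $m/d$ is bounded away from zero and infinity. If $EV$ is the expected number of vertices, we show that the entropy of the type is asymptotic to $md\log EV$. With probability tending to one, the least number of bits per entry in an $m\times d$ integer tableau that realizes the type is $(1+o(1))\log_2EV$, or about $1.29d$ when $m=d$. The entropy formula also holds for the convex hull of $m+d$ Gaussian points in $\mathbb R^d$, with facets in place of vertices.

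## 1. Introduction.

Most work on random polyhedra of high dimension concerns a few numerical measures. Todd [16] introduced models for linear programming in which the feasible region is a random section of an orthant or a simplex. He studied metrical quantities, such as distances and angles, and also the expected number of vertices. Face numbers of the closely related Gaussian polytopes were later investigated by Donoho and Tanner [6] and by Böröczky, Lugosi and Reitzner [3]. Rademacher and Shu [12] showed that these polytopes are exponentially ill-conditioned when the number of points is proportional to the dimension.

A separate literature concerns the number of combinatorial types and the precision needed to realize them. Goodman and Pollack [8] and Alon [1] bounded the number of types by counting sign patterns of polynomials. Goodman, Pollack and Sturmfels [9] constructed order types that require exponentially many digits. For random points in the plane, Fabila-Monroy and Huemer [7] proved that rounding to a grid of polynomial size preserves the order type. The work closest to ours is that of Devillers, Duchon, Glisse and Goaoc [5], who found how many bits of such a planar sample must be read to determine its order type. Neither their lower bound nor the ill-conditioning in [12] excludes the possibility that the same type has a quite different realization with short data.

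Here we ask how far the combinatorial structure of Todd's feasible regions determines their numerical data. Let $n=m+d$ be the number of nonnegative variables. The data amount to a $d$-dimensional subspace of $\mathbb R^n$, and so to $md$ real parameters. Suppose that $m/d$ is bounded away from zero and infinity and that the given feasible point is the vector of ones. We prove that

$$\text{entropy of the combinatorial type}=(1+o(1))\,md\,\log EV .$$

Thus the type retains $\log_2EV$ bits per parameter. With probability tending to one, rounding the tableau to about this precision preserves the type, while no tableau of the same size with entries a fixed fraction shorter has that type. To our knowledge this is the first determination of the entropy, or of the required precision, for random polyhedra of growing dimension.

Section 2 defines types and shows that perturbations slightly smaller than $1/EV$ do not change them. The converse takes more work. In section 3 we introduce a distribution on nearly degenerate points and study two independent samples from it. Each such point of the affine space marks a nearby wall across which the type changes. Section 4 shows that the normals to these walls are balanced and span almost all directions. Finally, section 5 turns this local information into a bound on the probability of an entire type. The use of a second moment dominated by nearly orthogonal pairs is familiar from spin glasses; see Subag [14].

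Randomness is essential to the conclusion, as one of the examples in [16] shows.

**Example 1.1: the cube.** The region $\{z\in\mathbb R^d:0\le z\le e\}$, where $e$ is the vector of ones, has $m=d$ and $2^d$ vertices, yet its data are zeros and ones. For a random region of the same size, $EV$ grows like $(2.44)^d$, and we shall see that every integer tableau realizing it needs entries of that exponential order.

## 2. Types of random feasible regions.

Throughout, $n\to\infty$ while $m/d$ stays in a fixed compact subset of $(0,\infty)$. The positive constants $c,C$ depend only on that set and may change from line to line. We write

$$p:=m/n,\qquad \gamma:=n^{-\ln n}.$$

A quantity is *negligible* if it is $O(n^{-j})$ for every $j$, and an event is negligible if its probability is. The standard normal distribution and density functions are $\Phi$ and $\varphi$. Matrices carry the Frobenius norm and inner product unless we say otherwise, and $\varsigma(F)$ is the least singular value of $F$. An index set used as a subscript selects rows.

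### 2.1 The models.

Let $G$ be a standard Gaussian $n\times d$ matrix. Its range $L$ has the orthogonally invariant (OI) distribution on $d$-subspaces. Define

$$X_1(L):=(e+L)\cap\mathbb R^n_+,\qquad X_3(L):=\{x\in L+\langle e\rangle:\ x\ge0,\ e^Tx=n\}.$$

Then $X_1(L)$ is the feasible region in model 1 of [16] with $\hat x=e$. Also $X_3(L)=X_1(\hat L)$, where $\hat L$ is the projection of $L$ on $\langle e\rangle^\perp$, so that $X_3(L)$ is the feasible region in model 3. We fix one of these two models; every result below holds for both.

The *type* $\mathcal T(L)$ is the family of zero sets $\{j:x_j=0\}$ of the vertices $x$ of the region, and $V$ is the number of vertices. We call $L$ *generic* if all maximal minors of $G$ and of $[G,e]$ are nonzero, which is so with probability one. For generic $L$ the type determines the face lattice, and a given face lattice arises from at most $n!$ types. In model 3 the type is also the list of facets of the convex hull of the rows of $G$.

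Let

$$W:=\binom nd\max_t\ \Phi(t)^m\exp(-dt^2/2).$$

The maximum is attained at the unique $\theta>0$ satisfying

$$p\,\varphi(\theta)=(1-p)\,\theta\,\Phi(\theta).\tag{1}$$

This $\theta$ increases with $p$, and $c\le\theta\le C$.

**Lemma 2.1.** We have $\ln EV=\ln W+O(\ln n)$ and $cn\le\ln W\le n$.

*Proof.* By [16, eqns. (2) and (8)],

$$EV=(2d/\pi)^{1/2}\binom nd\int\Phi(t)^m\exp(-dt^2/2)\,dt,$$

where the integral is over $t>0$ in model 1 and over $\mathbb R$ in model 3. (This formula also follows from the description of rays in the proof of proposition 2.3, so we do not rely on the statement about vertices corrected in [17].) The logarithm of the integrand has second derivative between $-n$ and $-d$, which gives the first claim.

Stirling's formula gives $\ln W=n\psi(p)+O(\ln n)$, where

$$\psi(p)=-p\ln p-(1-p)\ln(1-p)+p\ln\Phi(\theta)-(1-p)\theta^2/2 .$$

From (1), $\psi'(p)=-\ln(\sqrt{2\pi}\,\theta)$, so $\psi$ is strictly concave on $(0,1)$. It is nonnegative because $V\ge1$, and hence it is positive. Finally $W\le2^n$. ∎

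### 2.2 Subspaces and Gaussian matrices.

Let $P_L$ be the orthogonal projection on $L$, and put $\rho(L,L'):=\|P_L-P_{L'}\|$. By Szarek [15], a ball of radius $t\le1$ in the corresponding spectral norm has OI measure between $(ct)^{md}$ and $(Ct)^{md}$. Hence, for fixed $L'$,

$$(ct/n)^{md}\le P(\rho(L,L')\le t)\le(Ct)^{md}.\tag{2}$$

Let $\mathcal H_L$ be the $md$-dimensional space of matrices $H=P_{L^\perp}HP_L$, and let $L_H:=\{z+Hz:z\in L\}$. In terms of the principal angles $\phi_j$ between $L$ and $L_H$, we have $\|H\|^2=\sum\tan^2\phi_j$ and $\rho^2=2\sum\sin^2\phi_j$. Thus every $L'$ with $\rho(L,L')\le c$ equals $L_H$ for some $H$ with $\|H\|\le\rho(L,L')$. Since $z+Hz$ differs from a vector of $L_{H'}$ by $(H-H')z$, we also have

$$\rho(L_H,L_{H'})\le2\|H-H'\|.\tag{3}$$

Suppose $F$ is a standard Gaussian $j\times l$ matrix with $j\le l\le n$. Then $1/\varsigma(F)$ is at most the sum of the reciprocal distances from each row to the span of the others. These distances have the chi distribution with $l-j+1$ degrees of freedom. Therefore

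$$P(\varsigma(F)\le t)\le n^2t,\qquad\text{and}\qquad E[1/\varsigma(F)]\le2n\ \text{ if } l=j+1.\tag{4}$$

**Lemma 2.2.** Let $F=[F_0,\Gamma]$ have at most $n$ rows, and no more columns than rows. Suppose that $\Gamma$ is standard Gaussian and $F_0$ is fixed, with $\|F_0\|\le n$ and $\varsigma(F_0)\ge\gamma/n$. Then $\varsigma(F)\ge\gamma^3$ outside a negligible event.

*Proof.* After a fixed orthogonal transformation of its rows, $F$ is block upper triangular. The first diagonal block has the singular values of $F_0$, and the second is standard Gaussian. Outside a negligible event the second has least singular value at least $\gamma$, by (4), and $\|\Gamma\|\le 2n$. Then $F$ has a left inverse of norm at most $n^C/\gamma^2$. ∎

### 2.3 Stability of the type.

**Proposition 2.3.** There is a constant $C_0$ with the following property. With probability $1-o(1)$, every $G'$ with $\|G'-G\|\le\eta:=n^{-C_0}/W$ has rank $d$, and its range has type $\mathcal T(L)$.

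*Proof.* Consider the cone $\{(u,t):Gu\le te\}$, with the extra inequality $t\ge0$ in model 1. Its extreme rays (those with $t>0$, in model 1) correspond to the vertices, which are positive multiples of $te-Gu$. With probability one each extreme ray makes exactly $d$ inequalities tight. Candidates for extreme rays are of two kinds.

In the first kind, a set $N$ of $d$ rows is tight. Then $u$ is one of the two unit null vectors of $F:=Q^TG_N$, where the columns of $Q$ are an orthonormal basis of $\langle e\rangle^\perp\subset\mathbb R^d$, and $t=e^TG_Nu/d$. The second kind occurs only in model 1. Here $t=0$, a set $N$ of $d-1$ rows is tight, and $u$ is a unit null vector of $F:=G_N$.

In both cases $F$ is a standard Gaussian $(d-1)\times d$ matrix. Given $F$ and the choice of $u$, the components of $Gu$ outside $N$ are independent standard normals. For the first kind, $t$ is independent of them and is $N(0,1/d)$.

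Put $\Delta:=6n\eta/\varsigma(F)$. Call a candidate *fragile* if its remaining slacks are all positive and one of them is at most $\Delta$. Given $F$, a candidate of the first kind is fragile with probability at most

$$\sqrt d\,\Delta\Big[m\int_{\mathbb R}\Phi(t)^{m-1}\exp(-dt^2/2)\,dt+\max_t\Phi(t)^m\exp(-dt^2/2)\Big].$$

For the second kind the probability is at most $(m+1)\Delta\,\Phi(0)^m$. Both bounds are at most $n^C\Delta W/\binom nd$. By (4), the expected number of fragile candidates is at most $n^C\eta W$, which is $o(1)$ for large $C_0$.

Suppose that none is fragile and that $\|G\|\le n$. All slacks are then at most $2n$, so $\eta\le\varsigma(F)/2$ for each extreme ray. Passing to $G'$ keeps $F$ of full rank, moves $u$ by at most $2\eta/\varsigma(F)$, and moves each slack by at most $\Delta$. Hence every extreme ray persists with the same tight set. In particular the new cone is pointed, and $G'$ has rank $d$.

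Each persisting ray is nondegenerate, and its $d$ neighbors persist too. The graph of extreme rays of a pointed cone is connected, so there are no others. ∎

## 3. Nearly degenerate points.

From now on we work at the scale

$$\epsilon:=\exp(n^{3/4})/W,$$

which is exponentially small by lemma 2.1.

### 3.1 Probes.

Let $\nu$ be the standard normal distribution conditioned on $(-\infty,\theta)$. Choose a $(d+1)$-subset $I$ of $\{1,\dots,n\}$ uniformly. Set $w_j=\theta$ for $j\in I$, and draw the other components of $w$ independently from $\nu$. Let $\xi$ be standard Gaussian on $I$ and zero elsewhere, independently of these components, and put

$$y:=w+\epsilon\xi .$$

We call $(I,y)$ a *probe*; it determines $w$ and $\xi$. If $y\in L$, then $e-y/\theta$ is a point of $e+L$ with $d+1$ components near zero and the rest positive.

By (1), $\nu$ has mean $-\theta d/m$ and second moment $1-\theta^2d/m$. It follows that

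$$Ew_1=O(1/n),\qquad Ew_1w_2=O(1/n),\qquad Ew_1^2=p+O(1/n).\tag{5}$$

A probe is *regular* if:

- (R1) $|\,\|w\|^2-m|\le n^{2/3}$;
- (R2) $|w_i-w_j|\ge\gamma$ whenever $i\ne j$ are not both in $I$;
- (R3) at least $m/10$ components of $w$ are at most $-1$;
- (R4) $\|\xi\|\le n$.

A union bound for (R2), and standard tail bounds for the other conditions, show that irregularity is a negligible event.

The next estimate is modeled on the Shannon lower bound of rate distortion theory [2]. It depends on the particular value of $\theta$ in (1).

**Lemma 3.1.** For all $z\in\mathbb R^n$ and $a>0$, with $t_j:=(\theta-z_j)/a$,

$$P(\|w-z\|\le a\|w\|)\le C\sqrt n\,a^{m-1}\exp\Big(-c\sum_j\min\{1,(t_j-\theta)^2\}\Big).$$

*Proof.* Let $x$ have independent components, each drawn from $\nu$ with probability $p$ and equal to $\theta$ otherwise. Let $K$ be the number drawn from $\nu$. Then $w$ is distributed like $x$ conditioned on $K=m-1$, an event of probability at least $c/\sqrt n$. Integrating one component at a time gives

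$$E\Big[a^{-K}\exp\Big(\frac{\|x\|^2}2-\frac{\|x-z\|^2}{2a^2}\Big)\Big]=\prod_j\chi(t_j),\qquad \chi(t):=p\frac{\Phi(t)}{\Phi(\theta)}+(1-p)\frac{\varphi(t)}{\varphi(\theta)}.$$

The exponential is at least one when $\|x-z\|\le a\|x\|$. Moreover $\chi(\theta)=1$, and (1) gives $\chi'(t)=(1-p)(\theta-t)\varphi(t)/\varphi(\theta)$. Hence $\chi(t)\le\exp(-c\min\{1,(t-\theta)^2\})$. ∎

### 3.2 The angle between two probes.

Take independent probes $(I,y)$ and $(I',y')$. Let $r$ be the cosine of the angle between $y$ and $y'$, let $r_0$ be that between $w$ and $w'$, and let $\ell:=|I\cap I'|$. Let $\mathcal R$ be the event that both probes are regular. Let $\mathcal B$ be the event that, in addition,

$$|r_0|\le n^{-2/5}\quad\text{and}\quad|\ell-(1-p)d|\le n^{2/3}.$$

With $\omega_j$ denoting the area of the unit sphere in $\mathbb R^j$, define

$$k(r):=\frac{\omega_n\,\omega_{d-1}}{\omega_{n-1}\,\omega_d}\,(1-r^2)^{-m/2}.$$

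The first factor is $(1+o(1))\sqrt{1-p}$. Note that $r-r_0$ is exponentially small on $\mathcal R$, and that $k(r)/k(r_0)-1$ is exponentially small on $\mathcal B$.

**Lemma 3.2.**

a) $E[k(r_0)^{1+c};\mathcal B]\le C$ and $E[r_0^2\,k(r_0);\mathcal B]=(1+o(1))/d$.

b) $E[k(r);\mathcal R\setminus\mathcal B]$ is negligible.

*Proof.* We divide $\mathcal R$ into three ranges. Write $a_0:=(1-r_0^2)^{1/2}$.

*First range: $|r_0|\le n^{-2/5}$.* Given $I$ and $I'$, the sum $S:=w^Tw'$ has independent terms, each with exponential moments near zero. Thus

$$E[\exp(tS)\mid\ell]=\exp(A(t)+\ell B(t)),$$

where $A$ and $B$ are analytic in a fixed complex disc, $A=O(n)$ and $B=O(|t|)$. The hypergeometric variable $\ell$ is distributed like a sum of at most $n$ independent Bernoulli variables [18]. Hence $\ln E\exp(tS)$ is analytic and $O(n)$ in a smaller fixed disc.

By (5), $ES=O(1/n)$ and $ES^2=np^2+O(1)$. So $U:=S/(p\sqrt n)$ satisfies

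$$\ln E\exp(tU)=t^2/2+o(1)\quad\text{uniformly for real }|t|\le2n^{1/10}.$$

Consequently $U$ is asymptotically standard normal, and $P(|U|\ge t)\le C\exp(-t^2/2)$ for $0\le t\le2n^{1/10}$.

In the present range (R1) gives $\sqrt n\,r_0=(1+O(n^{-1/3}))U$. Hence $|U|\le 2n^{1/10}$ and

$$k(r_0)=(1+o(1))\sqrt{1-p}\,\exp(pU^2/2).$$

Since $p$ is bounded away from one, the tail bound shows that $k(r_0)$ and $U^2k(r_0)$ have bounded moments of order $1+c$ on this range. By uniform integrability, the expectation of $r_0^2k(r_0)$ over the range is

$$(1+o(1))\,n^{-1}(1-p)^{1/2}(1-p)^{-3/2}=(1+o(1))/d .$$

The condition on $\ell$ fails on a negligible event, whose contribution is negligible by Hölder's inequality. This proves (a), and (b) for the first range.

*Second range: $|r_0|>n^{-2/5}$ and $a_0\ge\gamma^2$.* Fix a regular second probe. With $\lambda_0:=r_0\|w\|/\|w'\|$ we have $\|w-\lambda_0w'\|=a_0\|w\|$. Choose integer multiples $\lambda$ and $a$ of $\gamma^3$ with $|\lambda-\lambda_0|\le\gamma^3$ and $2\gamma^3\le a-a_0\le3\gamma^3$. Then

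$$\|w-\lambda w'\|\le a\|w\|,\qquad k(r)\le Ca^{-m},\qquad \tfrac12n^{-2/5}\le|\lambda|\le2,\qquad\gamma^2\le a\le2 .$$

There are at most $C\gamma^{-6}$ such pairs $(\lambda,a)$. For each of them we apply lemma 3.1 with $z=\lambda w'$.

The numbers $t_i$, $i\in I'$, are all equal, and they differ by at least $|\lambda|/2$ from every $t_j$ with $w'_j\le-1$. So, by (R3), at least $cn$ indices have $|t_j-\theta|\ge|\lambda|/4$. The whole range therefore contributes at most $C\sqrt n\,\gamma^{-8}\exp(-cn^{1/5})$, which is negligible.

*Third range: $a_0<\gamma^2$.* Now $\|w-\lambda_0w'\|<\gamma/2$, so the components of $w$ indexed by $I'$ differ from one another by less than $\gamma$. By (R2), $I=I'$. We condition on this event, which has probability $\binom n{d+1}^{-1}$, and on a regular second probe.

Let $t_0$ be the distance from $y$ to the line spanned by $y'$. On $\mathcal R$,

$$k(r)\le m^{m/2}\exp(O(n^{2/3}))\,t_0^{-m}.$$

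Where (R1) holds, the density of the $m-1$ components of $w$ outside $I$ is at most

$$h:=(2\pi)^{-m/2}\,\Phi(\theta)^{-m}\exp\big((d\theta^2-m)/2+Cn^{2/3}\big).$$

Suppose that $\mathcal R$ holds and $\|y-\lambda y'\|\le t$. Any component in $I$ shows that $|\lambda-1|\le C(t+n\epsilon)$. Hence the part of $w$ outside $I$ lies in a fixed cylinder of radius $t$ and length $n^C(t+\epsilon)$. Also $\epsilon\xi$ lies within $t$ of a fixed affine line. This last event is independent of $w$, and by considering three directions orthogonal to the line we see that its probability is at most $(t/\epsilon)^3$.

The unit ball of $\mathbb R^{m-2}$ has volume $\kappa\le n^C(2\pi/m)^{m/2}\exp(m/2)$. We obtain

$$P(t_0\le t,\ \mathcal R)\le n^Ch\kappa\,t^{m-2}(t+\epsilon)\min\{1,(t/\epsilon)^3\}.$$

Integration against $mt^{-m-1}dt$ gives $E[t_0^{-m};\mathcal R]\le n^Ch\kappa/\epsilon$. Multiplying these bounds, we find that the range contributes at most

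$$\binom n{d+1}^{-1}\frac{\Phi(\theta)^{-m}\exp(d\theta^2/2+O(n^{2/3}))}{\epsilon}=\frac{\exp(O(n^{2/3}))}{W\epsilon}.$$

This is negligible by the choice of $\epsilon$. ∎

## 4. Normals to the nearby walls.

Let $f(I,y)$ be the density of a random probe at regular probes, and zero elsewhere. For each $d$-subspace $L$, define a measure on the probes with $y\in L$ by

$$M_L(I,dy):=(\omega_n/\omega_d)\,\|y\|^mf(I,y)\,dy,$$

where $dy$ is Lebesgue measure on $L$. We write $|M_L|$ for its total mass. If $L$ is OI-distributed and $\Psi$ is bounded and measurable, then

$$E\int\Psi(L;I,y)\,dM_L=E[\Psi(L^{(1)};I,y);\ (I,y)\text{ regular}],\tag{6}$$

$$E\iint\Psi(L;I,y,I',y')\,dM_L\,dM_L=E[k(r)\,\Psi(L^{(2)};I,y,I',y');\ \mathcal R].\tag{7}$$

Here $L^{(1)}$ is the range of $[y,\Gamma]$ and $L^{(2)}$ is the range of $[y,y',\Gamma]$. The matrix $\Gamma$ is standard Gaussian and independent of the probes, with $d-1$ and $d-2$ columns respectively.

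These are linear Blaschke–Petkantschin formulas [13], and they follow at once in polar coordinates. A uniform unit vector of $L$ is uniform on the sphere of $\mathbb R^n$. The inner product of two independent uniform unit vectors of $L$ has density $(\omega_{d-1}/\omega_d)(1-r^2)^{(d-3)/2}$, which is $k(r)$ times the corresponding density in $\mathbb R^n$. Given the vectors, $L$ is uniform among the subspaces containing them. The formulas also show that $L^{(1)}$ and $L^{(2)}$ are generic for almost all regular probes.

For generic $L$ there is a unique unit vector $s=s(L,I)\in L^\perp$ that is supported on $I$ and has $e^Ts>0$. Up to scale it is a row of a simplex tableau, with right hand side $e^Ts$. If $y\in L$, then $s^Ty=0$ gives

$$\theta\,e^Ts=-\epsilon\,s^T\xi .\tag{8}$$

To the probe we attach the *normal*

$$Z:=sy^T/\|y\|\in\mathcal H_L.$$

It has norm one, and two normals have inner product $\langle Z,Z'\rangle=r\,s^Ts'$. Lemma 3.2 controls $r$, and we now turn to $s^Ts'$.

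**Lemma 4.1.** Fix $I,w,I',w'$ satisfying the conditions placed on them in $\mathcal B$, and let $s,s'$ be the vectors defined by $L^{(2)}$. Let $v$ be a unit vector supported on $I$ and orthogonal to $e$, $w'$ and the columns of $\Gamma$. Define $v'$ in the same way from $I'$, $e$, $w$ and $\Gamma$. The signs of $v,v'$ are chosen without reference to $\xi,\xi'$. Then, uniformly in the fixed data:

a) outside a negligible event, $\|s+\operatorname{sign}(v^T\xi)\,v\|\le\sqrt\epsilon$, and similarly for $s'$;

b) $E(v^Tv')^2\le(1+o(1))/m$.

*Proof.* Let $F:=[e,w',\Gamma]_I$. Since $I\ne I'$, (R2) provides a $2\times2$ minor of its first two columns of absolute value at least $\gamma$. Lemma 2.2 gives $\varsigma(F)\ge\gamma^3$ outside a negligible event.

The vector $s_I$ is orthogonal to the columns of $[y/\theta,y',\Gamma]_I$, so $\|F^Ts_I\|\le Cn\epsilon$ when (R4) holds for both probes. Thus $s$ is within $\sqrt\epsilon$ of $v$ or $-v$. Now $s^T\xi<0$ by (8), while $|v^T\xi|\ge\gamma$ outside a negligible event. This fixes the sign and proves (a).

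For (b), let $J:=I\cap I'$, $R:=I\setminus J$ and $\Omega:=(\Gamma_J\Gamma_J^T)^{-1}$, and condition on $\Gamma_J$. The matrix $Q_1:=\Gamma_J^T\Omega^{1/2}$ has orthonormal columns; complete it to an orthogonal matrix $[Q_1,Q_2]$. A vector $q$ supported on $I$ satisfies $\Gamma^Tq=0$ exactly when

$$(\Gamma_RQ_2)^Tq_R=0,\qquad q_J=-\Omega^{1/2}(\Gamma_RQ_1)^Tq_R .$$

The solutions of the first system form a space of dimension three. Let the columns of $Y$ be an orthonormal basis for it, chosen as a function of $\Gamma_RQ_2$. Since $\Gamma_RQ_1$ and $\Gamma_RQ_2$ are independent, $\Xi:=-(\Gamma_RQ_1)^TY$ is a standard Gaussian $\ell\times3$ matrix independent of $Y$. Thus $v=\pm q/\|q\|$, where

$$q_R=Yx,\qquad q_J=\Omega^{1/2}\,\Xi x,$$

and the unit vector $x\in\mathbb R^3$ is chosen to make $q$ orthogonal to $e$ and $w'$.

Let $u$ be the unit vector in the direction of $\Omega^{1/2}e_J$. Because $w'_J=\theta e_J$, we can choose $x$ to depend on $\Xi$ only through $\Xi^Tu$. The projection of $\Xi x$ on $\langle u\rangle^\perp$ is therefore standard Gaussian in that space. Adding and subtracting an independent standard normal multiple of $u$, we can write

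$$\Xi x=g+\zeta u,$$

where $g$ is standard Gaussian in $\mathbb R^\ell$ and $|\zeta|\le\ln n$ outside a negligible event. The same construction for $v'$ uses the rows in $I'\setminus J$, so it yields $g'$ independent of $g$.

We now use a standard fact about Wishart matrices. If $\ell/d=1-p+o(1)$ and $\delta>0$ is fixed, then outside an event of exponentially small probability $\Omega$ has spectral norm at most $C/n$ and

$$|\operatorname{tr}\Omega-(1-p)/p|\le\delta,\qquad|n\operatorname{tr}\Omega^2-p^{-3}|\le\delta.$$

This follows from the first two inverse moments of the Marchenko–Pastur law [11], with the bounds on extreme singular values in [4] and concentration of the spectral measure [10].

Hence, outside a negligible event,

$$\|q\|^2=1+g^T\Omega g+o(1)=1/p+O(\delta),\qquad q^Tq'=g^T\Omega g'+O(n^{-1}\ln^2n),$$

and $\|q'\|^2=1/p+O(\delta)$ as well. The conditional second moment of $g^T\Omega g'$ is $\operatorname{tr}\Omega^2$. Since $|v^Tv'|\le1$ always, we obtain

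$$E(v^Tv')^2\le(1+O(\delta)+o(1))\frac{p^2}{np^3}=\frac{1+O(\delta)+o(1)}m.$$

As $\delta$ is arbitrary, (b) follows. ∎

Call a probe *sound* for $L$ if $\|z_N\|\ge\gamma^4\|z\|$ for every $z\in L$ and every $d$-subset $N$ of $I$. Define a matrix $\bar Z_L\in\mathcal H_L$ and a positive semidefinite operator $\Sigma_L$ on $\mathcal H_L$ by

$$\bar Z_L:=\int Z\,dM_L,\qquad\langle H,\Sigma_LH\rangle:=\int\langle Z,H\rangle^2\,dM_L .$$

**Theorem 4.2.** There are numbers $\delta_n\to0$ and a set $\mathcal G$ of generic subspaces, of OI measure $1-o(1)$, such that for each $L\in\mathcal G$:

a) $|M_L|\le n$, and the unsound probes have mass at most $n^{-6}$;

b) $\|\bar Z_L\|\le n^{-6}$;

c) at most $\delta_nmd$ eigenvalues of $\Sigma_L$ are less than $1/(2md)$.

*Proof.* By (6), $E|M_L|=1-o(1)$. Apply lemma 2.2 to the $d+1$ matrices $[y,\Gamma]_N$, and note that $\|[y,\Gamma]\|\le2n$ outside a negligible event. Then (6) shows that the expected mass of the unsound probes is negligible.

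By (7),

$$E\|\bar Z_L\|^2=E[k(r)\,r\,s^Ts';\mathcal R],\qquad E\operatorname{tr}\Sigma_L^2=E[k(r)\,r^2(s^Ts')^2;\mathcal R].$$

Lemma 3.2 lets us replace $\mathcal R$ by $\mathcal B$, and $r$ by $r_0$, with negligible error. We may also replace $s$ and $s'$ by their approximations from lemma 4.1(a). The exceptional event there contributes a negligible amount, by Hölder's inequality and lemma 3.2(a).

After these replacements the first integrand is odd in $\xi$, and $\mathcal B$ is invariant under $\xi\mapsto-\xi$. Hence $E\|\bar Z_L\|^2$ is negligible. For the second expectation, lemmas 4.1(b) and 3.2(a) give

$$E\operatorname{tr}\Sigma_L^2\le(1+o(1))/(md).$$

Since $\operatorname{tr}\Sigma_L=|M_L|$ and $\dim\mathcal H_L=md$, it follows that

$$E\operatorname{tr}(md\,\Sigma_L-\mathrm{Id})^2=(md)^2E\operatorname{tr}\Sigma_L^2-2md\,E|M_L|+md=o(md).$$

Each eigenvalue less than $1/(2md)$ contributes at least $1/4$ to this trace. Markov's inequality now gives all three claims. ∎

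## 5. Entropy and precision.

### 5.1 Subspaces of a given type.

We first check that a sound probe does mark a wall.

**Lemma 5.1.** Let $L$ be generic, and let $(I,y)$ be a regular, sound probe with $y\in L$. If $H\in\mathcal H_L$, $\|H\|\le\gamma^6$ and $\mathcal T(L_H)=\mathcal T(L)$, then

$$\langle Z,H\rangle\le n\epsilon+\gamma\|H\|.$$

*Proof.* Choose $i$ with $s_i>0$, and let $N:=I\setminus\{i\}$. Let $z\in L$ satisfy $z_N=e$, and put $x:=e-z$. Soundness gives $\|\theta z-y\|\le n\epsilon/\gamma^4$. By (R2), $x_j>0$ for $j\notin I$, and by (R3) some component of $x$ exceeds one. Also $s_ix_i=s^Tx=e^Ts>0$. Thus $x$ is nonnegative with zero set $N$, and $N\in\mathcal T(L)$ in either model.

For $u\in L$ we have $\|Hu\|\le\gamma^2\|u_N\|$. So there is a unique $z'\in L$ with $(z'+Hz')_N=e$, and soundness gives $\|z'-z\|\le2\gamma^2\|z\|$. The vector $x':=e-z'-Hz'$ is within $\gamma$ of $x$, and it spans the vectors of $L_H+\langle e\rangle$ that vanish on $N$.

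Since $N\in\mathcal T(L_H)$, some nonzero multiple of $x'$ is nonnegative. As $x'$ has a positive component, $x'\ge0$. Therefore

$$0\le s_ix_i'=s^Tx'=e^Ts-s^THz',$$

and (8) gives $\theta\,s^THz'\le n\epsilon$. Finally $\|\theta z'-y\|\le3\gamma^2\|y\|$ and $\|y\|\ge1$, which yields the claim. ∎

For $L\in\mathcal G$, let $\mathcal K_L$ be the span of the eigenvectors of $\Sigma_L$ with eigenvalues less than $1/(2md)$. Its dimension is at most $\delta_nmd$.

**Proposition 5.2.** Let $L\in\mathcal G$ and $H\in\mathcal H_L$. If $\epsilon/\gamma\le\|H\|\le\gamma^6$ and $\mathcal T(L_H)=\mathcal T(L)$, then $H$ lies within $\|H\|/n$ of $\mathcal K_L$.

*Proof.* Let $H_1:=H/\|H\|$. By lemma 5.1, $\langle Z,H_1\rangle\le(n+1)\gamma$ for sound probes, and $|\langle Z,H_1\rangle|\le1$ for all probes. Theorem 4.2(a) then gives $\int\langle Z,H_1\rangle^+dM_L\le2n^{-6}$. By theorem 4.2(b),

$$\langle H_1,\Sigma_LH_1\rangle\le\int|\langle Z,H_1\rangle|\,dM_L=2\int\langle Z,H_1\rangle^+dM_L-\langle\bar Z_L,H_1\rangle\le5n^{-6}.$$

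The squared distance from $H_1$ to $\mathcal K_L$ is therefore at most $10md\,n^{-6}\le n^{-2}$. ∎

The subspaces of one type may form a highly disconnected set. Proposition 5.2 does not require a path between the two subspaces, and so we can apply it at each scale in turn.

**Theorem 5.3.** For every type $\mathcal T_0$, the set $\mathcal S:=\{L\in\mathcal G:\mathcal T(L)=\mathcal T_0\}$ can be covered by $\exp(o(n^3))$ balls of $\rho$-radius $n\epsilon/\gamma=(EV)^{-1+o(1)}$. The bound is uniform in $\mathcal T_0$.

*Proof.* By (2) and a packing argument, $\mathcal S$ is covered by $(Cn/\gamma^6)^{md}=\exp(o(n^3))$ balls of radius $\gamma^6$ with centers in $\mathcal S$.

Consider a ball with center $L\in\mathcal S$ and radius $t$, where $n\epsilon/\gamma\le t\le\gamma^6$. Each member of $\mathcal S$ in it has the form $L_H$ with $\|H\|\le t$. Such an $H$ lies within $t/n$ of $\mathcal K_L$. This is trivial if $\|H\|<\epsilon/\gamma$, and follows from proposition 5.2 otherwise.

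The ball of radius $t$ in $\mathcal K_L$ has a $(t/n)$-net of at most $(3n)^{\delta_nmd}$ points. By (3), the part of $\mathcal S$ in our ball splits into that many sets of diameter at most $8t/n$. Each nonempty one lies in a ball of radius $8t/n$ centered in $\mathcal S$.

After $O(n/\ln n)$ such refinements the radius is at most $n\epsilon/\gamma$. The number of balls has been multiplied by at most $\exp(O(\delta_nn^3))$. ∎

Thus on $\mathcal G$ the type, together with $o(n^3)$ further bits, locates the subspace to within $(EV)^{-1+o(1)}$. By (2), locating it to this accuracy without the type takes $(1+o(1))\,md\log_2EV$ bits, which is of order $n^3$.

### 5.2 The distribution of the type.

Let $\Pi(\mathcal T_0):=P(\mathcal T(L)=\mathcal T_0)$.

**Theorem 5.4.** Consider model 1 with $\hat x=e$, or model 3, and let $n\to\infty$ with $m/d$ bounded away from zero and infinity.

a) For fixed $\delta>0$, every family of at most $(EV)^{(1-\delta)md}$ types has total probability $o(1)$.

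b) With probability $1-o(1)$, $\ \Pi(\mathcal T(L))=(EV)^{-(1+o(1))md}$.

c) The Shannon entropy of $\mathcal T(L)$ is $(1+o(1))\,md\log_2EV$ bits.

*Proof.* By theorem 5.3, (2) and lemma 2.1,

$$P(L\in\mathcal G,\ \mathcal T(L)=\mathcal T_0)\le\exp(o(n^3))\,(Cn\epsilon/\gamma)^{md}=(EV)^{-(1-o(1))md},$$

uniformly in $\mathcal T_0$. Summing over the family and adding $P(L\notin\mathcal G)$ proves (a).

The types with $\Pi\ge(EV)^{-(1-\delta)md}$ form such a family, which gives the upper bound in (b). For the lower bound, suppose that $\|G\|\le n$ and that the conclusion of proposition 2.3 holds. If $\rho(L,L')\le\eta/n$, then $G':=P_{L'}G$ is within $\eta$ of $G$ and has range $L'$. Hence $\mathcal T(L')=\mathcal T(L)$, and (2) gives $\Pi(\mathcal T(L))\ge(n^CW)^{-md}$.

The lower bound in (c) follows from (b). For the upper bound we use Warren's theorem [19]: $j\ge l$ real polynomials of degree at most $n$ in $l$ variables have at most $(Cnj/l)^l$ strict sign patterns. Normalize a basis matrix $G$ of a generic subspace so that its last $d$ rows form the identity. The type is determined by the signs of the maximal minors of $G$ and $[G,e]$, which are polynomials in $md$ variables. Hence the number of generic types is at most

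$$\binom nd^{(1+o(1))md}=\exp(O(n^3)).\tag{9}$$

All but $o(1)$ of the probability is carried by at most $(n^CW)^{md}$ of them. The entropy is therefore at most $1+md\log_2(n^CW)+o(n^3)$. ∎

By the description of model 3 in section 2.1 we have

**Corollary 5.5.** Under the same assumption on $m/d$, theorem 5.4 holds for the list of facets of the convex hull of $m+d$ independent standard Gaussian points in $\mathbb R^d$, with $V$ the number of facets.

### 5.3 The precision of a realization.

Define the *precision* $\beta$ of the feasible region to be the least integer for which its face lattice is isomorphic to that of some polyhedron

$$\{z\in\mathbb R^d:\ Tz\le b,\ z\ge0\},$$

where the $m\times d$ matrix $T$ and the vector $b$ have integer entries of absolute value at most $2^\beta$. This system need not bear any relation to the original data.

**Theorem 5.6.** Under the assumptions of theorem 5.4, for each fixed $\delta>0$, with probability $1-o(1)$,

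$$(1-\delta)\log_2EV\le\beta\le\log_2EV+C\ln n .$$

*Proof.* There are at most $(2^{j+1}+1)^{m(d+1)}$ integer systems with entries bounded by $2^j$, and each accounts for at most $n!$ generic types. For $j\le(1-\delta)\log_2EV$ and large $n$, this gives at most $(EV)^{(1-\delta/2)md}$ types. The lower bound follows from theorem 5.4(a).

For the upper bound in model 1, let $G_1$ and $G_2$ consist of the first $m$ and the last $d$ rows of $G$, and put $T:=-G_1G_2^{-1}$. Then $L=\{(-Tz,z):z\in\mathbb R^d\}$, and the region is affinely equivalent to

$$\{z\ge0:\ Tz\le e+Te\}.$$

By (4), $\|T\|\le n^C$ with probability $1-o(1)$. Round the entries of $T$ to multiples of $2^{-j}$, where $j=\lceil\log_2(n^5/\eta)\rceil$. By (3) the subspace moves by at most $\eta/n$, so the type is unchanged, as in the proof of theorem 5.4. Multiplying the new inequalities by $2^j$ gives integer entries bounded by $n^CW$.

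In model 3, apply this construction to $\hat G:=G-ee^TG/n$, whose range is $\hat L$. The last $d$ rows of $\hat G$ form a matrix with independent Gaussian columns whose covariance has eigenvalues in $[p,1]$. So again $\|T\|\le n^C$ with probability $1-o(1)$.

The columns of $T$ now sum to one. We round the first $m-1$ rows and choose the last row to preserve these sums. The new subspace $\hat L'$ then lies in $\langle e\rangle^\perp$ and is within $\eta/n$ of $\hat L$. Proposition 2.3 applies to $G':=P_{\hat L'}\hat G+ee^TG/n$, whose model 3 region is $X_1(\hat L')$. We finish as before. ∎

To conclude, we evaluate these results at the three ratios considered in [16]. There $EV=\sigma^{d+o(d)}$, with $\sigma$ as shown. The last two columns give leading terms, in bits.

| $m$ | $\sigma$ | precision $\beta$ | entropy of the type |
|---|---|---|---|
| $d/2$ | $1.952$ | $0.97\,d$ | $0.48\,d^3$ |
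| $d$ | $2.44$ | $1.29\,d$ | $1.29\,d^3$ |
| $2d$ | $3.048$ | $1.61\,d$ | $3.22\,d^3$ |

For $m=d$ the entropy may be compared with the bound of about $2d^3$ bits that (9) places on any distribution of generic types. Theorem 5.6 also bears on the generation of test problems. If tableaux are stored as integers of any length $o(d)$, the types that can be produced have total probability tending to zero under the exact model.

We have not identified the $o(md)$ exceptional directions of proposition 5.2. Some must be present, since the projective transformations used in Karmarkar's algorithm preserve the type in model 3. Nor do our results cover other choices of $\hat x$, or the degenerate models of [16].

## References

1. N. Alon, "The number of polytopes, configurations and real matroids," *Mathematika* 33 (1986), 62–71.
2. T. Berger, *Rate Distortion Theory*, Prentice-Hall, Englewood Cliffs, 1971.
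3. K.J. Böröczky, G. Lugosi and M. Reitzner, "Facets of high-dimensional Gaussian polytopes," arXiv:1808.01431.
4. K.R. Davidson and S.J. Szarek, "Local operator theory, random matrices and Banach spaces," in: *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, pp. 317–366.
5. O. Devillers, P. Duchon, M. Glisse and X. Goaoc, "On order types of random point sets," arXiv:1812.08525.
6. D.L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *Journal of the AMS* 22 (2009), 1–53.
7. R. Fabila-Monroy and C. Huemer, "Order types of random point sets can be realized with small integer coordinates," in: *XVII Spanish Meeting on Computational Geometry*, 2017, pp. 73–76.
8. J.E. Goodman and R. Pollack, "Upper bounds for configurations and polytopes in $\mathbb R^d$," *Discrete and Computational Geometry* 1 (1986), 219–227.
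9. J.E. Goodman, R. Pollack and B. Sturmfels, "The intrinsic spread of a configuration in $\mathbb R^d$," *Journal of the AMS* 3 (1990), 639–651.
10. A. Guionnet and O. Zeitouni, "Concentration of the spectral measure for large matrices," *Electronic Communications in Probability* 5 (2000), 119–136.
11. V.A. Marchenko and L.A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Mathematics of the USSR-Sbornik* 1 (1967), 457–483.
12. L. Rademacher and C. Shu, "The smoothed complexity of Frank–Wolfe methods via conditioning of random matrices and polytopes," arXiv:2009.12685.
13. R. Schneider and W. Weil, *Stochastic and Integral Geometry*, Springer, Berlin, 2008.
14. E. Subag, "The complexity of spherical $p$-spin models: a second moment approach," *Annals of Probability* 45 (2017), 3385–3450.
15. S.J. Szarek, "Nets of Grassmann manifold and orthogonal group," in: *Proceedings of Research Workshop on Banach Space Theory*, University of Iowa, 1982, pp. 169–185.
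16. M.J. Todd, "Probabilistic models for linear programming," *Mathematics of Operations Research* 16 (1991), 671–693. Equation numbers refer to Technical Report 836, School of Operations Research and Industrial Engineering, Cornell University (revised 1990).
17. M.J. Todd, "Erratum: Probabilistic models for linear programming," *Mathematics of Operations Research* 23 (1998), 767–768.
18. V.A. Vatutin and V.G. Mikhailov, "Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles," *Theory of Probability and its Applications* 27 (1982), 734–743.
19. H.E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the AMS* 133 (1968), 167–178.
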